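# Stable Collaboration in Academia: All Equilibria of the Two-Player and Static Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Academic Collaboration game of Ma, Muthukrishnan, Thompson and Cormode, researchers reinvest their h-index in papers with at most two authors. Writing one paper a year with one permanent partner is known to be stable in two versions of the game. We ask what else is stable, and give a complete answer for both. For two players with the same initial h-profile, there is a continuum of equilibria, governed by the binary expansion of the h-index. We also find exactly how soon such a pair can reach any given h-index. In the static multi-player game, where each player divides her effort in fixed proportions among finitely many projects, only exclusive couples reach growth rate 1/2. Every static equilibrium is therefore a matching, and it resists static deviations by coalitions of any size.

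## 1. Introduction

Two coauthors who need a higher h-index soon can write two modest papers in place of one strong one. A researcher who wants to get ahead in the long run can take on several coauthors. Both are departures from the simplest working arrangement, in which two people put everything into one joint paper each year. Ma, Muthukrishnan, Thompson and Cormode [7] showed that this arrangement is stable in the two-player and static versions of their Academic Collaboration (AC) game. Our question is: "Is it the only stable way to work?"

For two players with the same initial h-profile, it is far from the only one. Suppose they write two papers in one year in order to reach h-index $m-1$ a year early. They then reach a later value $m'-1$ a year early if the binary expansion of $m'$ begins with that of $m$, and a year late otherwise. We show that a schedule of such shortcuts is stable exactly when the shortcuts follow a single binary word and are taken at the first opportunities along it.

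In the static game the answer is the opposite. No fixed network lets anyone outside an exclusive couple match a couple's growth rate, even if everybody else works for her benefit. The contributions are:

- A necessary and sufficient condition for equilibrium in the two-player game with equal initial h-profiles, with sharp growth bounds for all equilibria (Theorem 6)
- The exact minimum time for such a pair to reach a given h-index (Proposition 4)
- The best individual growth rate in the static game, and the structure of its equilibria, for arbitrary initial profiles (Proposition 9 and Theorem 10)

### 1.1 Related Work

The h-index is due to Hirsch [4]. The AC game combines a variant of Rubinstein's overtaking criterion [8] with stability in the sense of Gale and Shapley [3].

The closest results we know of are those of [7]. For two players, Theorem 8 there shows that an equilibrium uses only two kinds of year, which we call pools and splits. It also shows that always pooling is an equilibrium and that always splitting is not, and it leaves the mixtures undecided. For the static game with equal initial h-profiles, Theorem 9 there states that perfect matchings are stable against two deviators. It gives no converse and does not cover an odd number of players.

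We take three ideas from [7]: the h-preferability order, the reduction to pools and splits (which we reprove), and the contrast between exponential and linear growth in its Lemma 7. The greedy choice of pairs in Theorem 10 is the standard argument for roommates with globally ranked pairs; see Abraham et al. [1].

Other games of academic behavior concern credit allocation [6] and author ordering [2]. In the co-author model of Jackson and Wolinsky [5], disjoint pairs are efficient, but stable networks tend to have more links. The payoffs in those models do not depend on the h-index.

## 2. Methodology

We first fix notation, summarized in Table 1, and then recall the game.

### 2.1 Preliminaries

| Notation | Description |
|---|---|
| $h_y(a)$ | the h-index of player $a$ after year $y$ |
| $D_y(m)$ | the number of papers still needed for h-index $m-1$ after year $y$ |
| $t(m)$ | the year in which h-index $m-1$ is reached |
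| $p_m,\ s_m$ | the numbers of pools and splits in stage $m$ |
| $i\sqsubseteq m$ | $i$ is a binary prefix of $m$ |
| $\ell(m),\ \nu(m)$ | the numbers of binary digits and of ones in $m$ |

*Table 1: Basic notation.*

The *h-index* $h(Z)$ of a finite multi-set $Z$ of citation counts is the largest $h$ such that $Z$ has $h$ elements of size at least $h$. The *h-profile* consists of the elements of size at least $h(Z)$. For $m\ge1$, define the *deficit*
$$D_Z(m)=\max\bigl(0,\ m-1-|\{z\in Z: z\ge m-1\}|\bigr).$$
Then $D_Z(m)=0$ exactly when $h(Z)\ge m-1$. Once $D_Z$ is positive it is strictly increasing, and $D_Z(m)=m-1$ for all large $m$. The deficit depends only on the h-profile. The pointwise inequality $D_Z\le D_{Z'}$ is the weak h-preferability of [7].

For positive integers, write $i\sqsubseteq m$ if $i=\lfloor m/2^r\rfloor$ for some $r\ge0$. We then call $i$ a *prefix* of $m$, and $m$ a *descendant* of $i$. Two numbers are *comparable* if one is a prefix of the other. This makes the positive integers a binary tree in which $m$ has children $2m$ and $2m+1$. A *branch* is an infinite path from the root 1. Every branch meets every interval $[j,2j-1]$ exactly once.

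### 2.2 The Academic Collaboration Game

The game of [7] is as follows.

- **Players:** A finite set of researchers, each with a finite initial citation profile.
- **Actions:** In year $y\ge1$, player $a$ divides $h_{y-1}(a)+1$ units of *research potential*, in integer amounts, among papers with at most two authors.
- **Outcome:** A paper immediately receives as many citations as there were units invested in it. Its authors are those who invested a positive amount.
- **Utility:** The utility of $a$ after year $y$ is $h_y(a)$.

Strategies are deterministic and depend on the current citation profiles. The *play* of a strategy profile is the year-by-year list of papers that it produces.

An integer sequence $f_n$ *overtakes* $g_n$ if $f_n\ge g_n$ for all large $n$ and $f_n>g_n$ infinitely often. A nonempty set of players is *unstable* if its members can change their strategies so that each member's new utility sequence overtakes her old one. A profile is *$k$-stable* if no set of size at most $k$ is unstable. An *equilibrium* is a 2-stable profile.

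In the *static* game, all strategies, including deviations, invest the same fractions of potential every year. A profile then consists of finitely many *projects*, each with one or two members and producing at most one paper a year. Player $a$ gives a weight $w_{a,\pi}>0$ to each of her projects $\pi$, and her weights sum to 1. Since [7] does not specify how fractional investments are rounded, we allow any rule that changes each investment by less than one unit.

## 3. Evaluation

### 3.1 Two-Player Game

Throughout this subsection there are two players, $a$ and $a'$, with the same initial h-profile. Constants in $O(1)$ terms depend only on that profile.

The *joint record* consists of the initial h-profile and all papers written since by either player. Let $D_y$ and $\hat h_y$ be its deficit and h-index after year $y$. Then $h_y(a),h_y(a')\le\hat h_y$. Let $t(m)$ be the least $y\ge0$ with $D_y(m)=0$.

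We say that year $y$ lies in *stage* $m$ if $\hat h_{y-1}=m-2$. In such a year the players have at most $2m-2$ units between them. Hence $D(m)$ falls by at most 2, each $D(j)$ with $m<j<2m$ falls by at most 1, and no other value changes. Since $D(m+1)\ge2$ at the start of the year, the h-index rises by at most 1. There are three kinds of year.

- A *pool* produces one paper with $2m-2$ citations. It lowers $D$ by 1 on all of $[m,2m-1]$.
- A *split* lowers $D(m)$ by 2. It produces two papers with $m-1$ citations each, so no other deficit changes. It requires $D(m)\ge2$, and hence $m\ge3$.
- Any other year is *wasteful*. It lowers $D$ by at most 1 on $[m,2m-2]$ and changes nothing else.

A play is *regular* if it has no wasteful year. Any sequence of pools and splits can be carried out with joint papers. For a split, the players invest $(1,m-2)$ and $(m-2,1)$ in the two papers. The states in different years are different, so strategies can prescribe any such sequence.

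Conversely, a regular play spends $2m-2$ units in every year of stage $m$, so $h_y(a)=h_y(a')=\hat h_y$ for all $y$.

We begin with the timetable of a regular play. Let $p_m$ and $s_m$ count its pools and splits in stage $m$. Both are zero for $m\le\hat h_0+1$. Define
$$S(m)=\sum_{i\le m}s_i,\qquad t^*(m)=\sum_{i\sqsubseteq m}D_0(i),\qquad b_m=D_0(m)-D_0(m-1).$$
Let $\varepsilon(i,m)$ be $+1$ if $i\sqsubseteq m$, be $-1$ if $i<m$ is not a prefix of $m$, and be $0$ if $i>m$.

**Proposition 1.** *In a regular play, for $m\ge2$,*
$$p_m+2s_m=b_m+2s_{m-1}+p_{m/2},\tag{1}$$
*where $p_{m/2}=0$ for odd $m$. Moreover $t(m)=t^*(m)-L(m)$, where the lead $L$ is*
$$L(m)=\sum_i s_i\,\varepsilon(i,m)=2\sum_{i\sqsubseteq m}s_i-S(m).\tag{2}$$

*Proof.* The deficit $D(m)$ is lowered only by the splits of stage $m$ and the pools of stages $i$ with $m/2<i\le m$. Hence
$$D_0(m)=2s_m+\sum_{m/2<i\le m}p_i .$$
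Subtracting the same identity for $m-1$ gives (1).

The integer intervals $(i/2,i]$ with $i\sqsubseteq m$ partition $\{1,\dots,m\}$. Summing the identity over the prefixes of $m$ therefore gives $\sum_{i\le m}p_i=t^*(m)-2\sum_{i\sqsubseteq m}s_i$. Adding $S(m)$ gives $t(m)$. ∎

Thus $t^*$ is the timetable of the play that always pools. Legendre's identity $\sum_{i\sqsubseteq m}i=2m-\nu(m)$ gives
$$t^*(m)=2m-\nu(m)-\ell(m)+O(1),\tag{3}$$
with no error term if the players start with no papers.

We next describe the plays that will turn out to be stable.

**Definition.** A regular play is *aimed at* $j$ if $p_i\le1$ for every proper prefix $i$ of $j$, and $s_i=0$ for every other $i<j$. A play is *focused* if it is regular and is aimed at every stage in which it splits.

For a branch $X$ and $g\in\{0,1,\dots,\infty\}$, let $\sigma(X,g)$ be the following play. It splits whenever the current stage $m$ lies on $X$, $D(m)\ge2$, and fewer than $g$ splits have been made. Otherwise it pools. This play is focused.

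By (1) and induction, all plays aimed at $j$ have the same counts in the stages before $j$. They therefore enter stage $j$ with the same deficit $p_j+2s_j$. Let $\kappa(j)$ be half of this deficit, rounded down, and put
$$G(m)=\sum_{i\sqsubseteq m}\kappa(i).$$

A play aimed at $j$ is also aimed at each proper prefix $i$ of $j$, and has $s_i=\kappa(i)$ there. Hence a focused play has $s_i\le\kappa(i)$ for all $i$, its splits lie on one branch $X$, and
$$S(w)=\min\bigl(G(w),S(\infty)\bigr)\qquad\text{for all }w\in X.\tag{4}$$
So the focused plays are exactly the plays $\sigma(X,g)$, up to the order of the years within each stage.

The first lemma shows that an advantage in deficits can always be turned into overtaking. Primes mark quantities belonging to the play $P'$.

**Lemma 2.** *Let $P$ be any play, and let $P'$ be a sequence of $n\ge0$ pools and splits with $D'_n\le D_n$. Then $P'$ extends to a regular play with $D'_y\le D_y$ for all $y\ge n$. If $D'_n\ne D_n$, then also $D'_y\neq D_y$ for all $y\ge n$, and $\hat h'$ overtakes $\hat h$.*

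*Proof.* Let $\Delta=D-D'\ge0$. In the next year, let $P$ be in stage $m$ and $P'$ in stage $m'\ge m$. We continue $P'$ according to four cases.

1. If $m'=m$ and $P$ does not split, then $P'$ pools. No value of $\Delta$ falls.
2. If $m'=m$, $P$ splits and $D'(m)\ge2$, then $P'$ splits. The function $\Delta$ is unchanged.
3. If $m'=m$, $P$ splits and $D'(m)=1$, then $P'$ pools. Now $D'(m)=0$, and $\Delta$ rises by 1 on $[m+1,2m-1]$.
4. If $m'>m$, then $P'$ pools. Below $m'$ we have $D'=0$. From $m'$ onward no value of $\Delta$ falls, and $\Delta(2m'-1)$ rises.

In every case $\Delta$ stays nonnegative, and it stays nonzero if it was nonzero. In particular $\hat h'_y\ge\hat h_y$ for $y\ge n$.

Suppose that $\Delta\ne0$, but $\hat h'_y=\hat h_y$ for all $y\ge y_0$, where $y_0\ge n$. After $y_0$, Case 4 never occurs, and the two plays end each stage in the same year. Thus $\Delta(j)$ cannot fall before the last year of stage $j$. At the start of that year,
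$$1\le D'(j)\le D(j)\le2.$$
So $\Delta(j)\le1$ at that moment, and $\Delta(j)=1$ forces Case 3.

Choose $j$ with $\Delta(j)>0$ after year $y_0$. Stage $j$ ends with Case 3, so $j\ge3$, and afterwards $\Delta(j+1),\Delta(j+2)\ge1$. Then stage $j+1$ also ends with Case 3, which makes $\Delta(j+2)\ge2$. This contradicts the bound for the last year of stage $j+2$. ∎

A play that is not focused has a *first fault*. This is the first year that is wasteful, or that is a split in a stage at which the preceding years are not aimed.

**Lemma 3.** *If a play $P$ has its first fault in year $n$, then some sequence of $n$ pools and splits has $D'_n\le D_n$ and $D'_n\ne D_n$.*

*Proof.* If year $n$ is wasteful, replace it by a pool.

Otherwise, year $n$ is the first split of a stage $j$ at which $P$ is not aimed. Only the first $n$ years matter, so we may assume that $P$ is regular and pools in all later years. We will construct a regular play $P'$, with no split after year $n$, such that
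$$t'(j-1)\le t(j-1)+1,\qquad t'(m)\le t(m)\quad(j\le m<2j),\tag{5}$$
with strict inequality for some $m$ with $j<m<2j$.

This suffices, by the following three comparisons.

- For $m<j$ we have $D'_n(m)=0$, because $t(j-1)+1\le n$.
- For $m\ge2j$ we have $D_n(m)=D_0(m)\ge D'_n(m)$.
- For $j\le m<2j$, every later pool of $P$ lowers $D(m)$ until it vanishes, so $D_n(m)=t(m)-n$. This is positive if $m>j$. Since $P'$ only pools after year $n$, we also have $D'_n(m)\le\max(0,t'(m)-n)$.

*Case 1: the previous split was in a stage $i$ that is not a prefix of $j$.* Let $P'$ follow $P$ until just before that split, and pool from then on. This removes one split from stage $i$ and one from stage $j$. By (2),
$$t'(m)-t(m)=\varepsilon(i,m)+\varepsilon(j,m).$$
This is at most 1 at $m=j-1$, is 0 at $m=j$, and is at most 0 for $j<m<2j$.

Since $3\le i<j$, at most two of the nodes $4,5,6,7$ are comparable with $i$, and only one is comparable with $j$. A branch through a remaining node avoids both $i$ and $j$. Where it meets $[j,2j-1]$, the difference is $-2$.

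*Case 2: there was no previous split, or it was in a stage $i\sqsubseteq j$.* If $i$ exists then $P$ is aimed at $i$. So in either event all earlier splits lie in prefixes of $j$. As $P$ is not aimed at $j$, some proper prefix $w$ of $j$ has $p_w\ge2$. If $i$ exists then $w\ge i$, again because $P$ is aimed at $i$.

Let $P'$ follow $P$ before stage $w$, make $s_w+1$ splits and $p_w-2$ pools in stage $w$, and pool afterwards. It ends stage $w$ before year $n$. One split has moved from stage $j$ to stage $w$, so
$$t'(m)-t(m)=\varepsilon(j,m)-\varepsilon(w,m).$$
This again gives (5). Take a branch through the child of $w$ that is not a prefix of $j$. Where it meets $[j,2j-1]$, the difference is $-2$. ∎

These lemmas already determine the best that a pair can do against a deadline.

**Proposition 4.** *The least number of years in which either player can reach h-index $m-1$ is $t^*(m)-G(m)$. Both players achieve it under $\sigma(X,\infty)$, for any branch $X$ through $m$.*

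*Proof.* The play $\sigma(X,\infty)$ has $L(m)=S(m)=G(m)$.

Conversely, suppose some play has $D_n(m)=0$. Only finitely many deficit functions can be reached in $n$ years. Among those that vanish at $m$, choose one that is minimal in the pointwise order. By Lemmas 3 and 2, the $n$ years leading to it contain no fault. Carrying them out jointly and continuing with pools gives a focused play with $t(m)\le n$. That play has $L(m)\le\sum_{i\sqsubseteq m}s_i\le G(m)$. ∎

The function $G$ is easy to compute. For $\sigma(X,\infty)$ and $2\le m\in X$ we have $s_{m-1}=0$, so (1) becomes
$$p_m+2\kappa(m)=b_m+p_{m/2},\qquad p_m\in\{0,1\}.\tag{6}$$
If the players start with no papers, then $b_m=1$ and $p_1=0$. The minimum time to reach h-index $m-1$ is then exactly
$$2m-\nu(m)-\ell(m)-G(m).$$
By (6), each maximal run of $r$ zeros in the binary expansion of $m$ contributes $\lceil r/2\rceil$ to $G(m)$. The exception is a run directly after the leading 1, which contributes $\lfloor r/2\rfloor$.

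We now show that no focused play can be improved.

**Lemma 5.** *Let $P$ be focused, and let $P'$ be any play with $\hat h'_n\ge\hat h_n$ for all large $n$. Then $\hat h'_n=\hat h_n$ for all large $n$.*

*Proof.* By Lemma 2 with $n=0$, we may assume that $P'$ is regular. The hypothesis gives $L'(m)\ge L(m)$ for all large $m$.

Let $X$ be a branch containing the splits of $P$. For $m\in X$, call $u$ *far from* $m$ if $m<u<2m$ and their common prefixes lie in $\{1,2\}$. For large $m$ such $u$ exist, in the other half of the tree. No play splits in stage 1 or 2, and $X$ has no node strictly between $m$ and $2m$. Hence
$$L(m)=S(m),\qquad L(u)=-S(m).\tag{7}$$

We first claim that all splits of $P'$ lie on $X$. Suppose that $s'_j>0$ for some $j\notin X$, so that $j\ge3$. Choose a node $d\in\{4,5,6,7\}$ that is not comparable with $j$, as follows.

- If $3\in X$, choose it from $\{4,5\}$. At most one of these is comparable with $j$.
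- If $2\in X$, choose it from the three that are not on $X$. At most two of these are comparable with $j$.

For large $m\in X$, let $U$ be the set of descendants of $d$ strictly between $m$ and $2m$. Every $u\in U$ is far from $m$. There are $2^{\ell(m)-3}>m/8$ descendants of $d$ with $\ell(m)$ digits, and for each of them either it or its double lies in $U$. Thus $|U|>m/8$.

Fix $u\in U$ and consider the coefficient $\varepsilon(i,m)+\varepsilon(i,u)$. It is at most 0 for $3\le i\le m$, and it is $-2$ for $i=j$. It is $-1$ for $m<i<u$, and it is $1$ for $i=u$. By (2) and (7),
$$0=L(m)+L(u)\le L'(m)+L'(u)\le s'_u-\sum_{m<i<u}s'_i-2.$$
So each $s'_u$ with $u\in U$ exceeds the sum of the earlier ones by at least 2. The last is therefore at least $2^{|U|}$. But $s'_u\le D_0(u)/2<m$, a contradiction for large $m$. This proves the claim.

Now (7) holds for $P'$ as well. Applying $L'\ge L$ at $m$ and at a node far from $m$ gives $S'(m)=S(m)$ for all large $m\in X$. Both functions change only on $X$, so they agree for all large $m$.

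For every $w\in X$, Proposition 4 gives $S'(w)=L'(w)\le G(w)$. Also $S'(w)\le S'(\infty)=S(\infty)$. Hence $S'(w)\le S(w)$ by (4).

Finally, let $m$ be any large integer, and let $w$ be its longest prefix on $X$. Then
$$L'(m)=2S'(w)-S'(m)\le2S(w)-S(m)=L(m).$$
Thus $t'(m)=t(m)$ for all large $m$. ∎

**Theorem 6.** *In the two-player AC game with equal initial h-profiles, the following hold.*

*(a) A strategy profile is an equilibrium if and only if its play is focused.*

*(b) There is a continuum of equilibria such that, of any two, each gives the strictly higher h-index in infinitely many years.*

*(c) In every equilibrium, both players have*
$$\frac n2+\frac14\log_2n-O(1)\ \le\ h_n\ \le\ \frac n2+\log_2n+O(1).$$
*Both coefficients of $\log_2 n$ are best possible, and the upper bound holds for every play.*

*Proof.* (a) If the play is not focused, Lemmas 3 and 2 give a regular play in which both players overtake their old utilities. If it is focused, a profitable deviation by one or both players would give a play whose $\hat h'$ overtakes $\hat h$. Lemma 5 rules this out.

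(b) Consider the plays $\sigma(X,\infty)$ for the branches $X$ with infinitely many odd nodes and infinitely many even nodes. There is a continuum of these. For large $m$ we have $b_m=1$. By (6), a large odd node of $X$ has $p_m=1$, and an even node directly after it has $\kappa=1$. So each of these plays splits infinitely often. By (2), its lead tends to $+\infty$ along its own branch and to $-\infty$ along every other branch.

(c) Summing (6) over the prefixes of $m$ other than 1 gives $2G(m)\le\ell(m)+O(1)$. By (4), a focused play has $L(m)\ge-S(m)\ge-\ell(m)/2-O(1)$. With (3), this gives
$$t(m)\le2m-\tfrac12\log_2m+O(1).$$

Equation (6) also shows that $\kappa(i)=0$ for large odd $i$ and $\kappa(i)\le1$ for large even $i$. Hence $G(m)\le\ell(m)-\nu(m)+O(1)$. By Proposition 4, every play has
$$t(m)\ge2m-2\log_2m-O(1).$$
The stated bounds follow from $t(\hat h_n+1)\le n<t(\hat h_n+2)$.

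Always pooling attains the second estimate at $m=2^r-1$. The play $\sigma(X,\infty)$ for the binary word $1101010\ldots$ attains the first at $m=2^r$. ∎

Table 2 shows three equilibria for players who start with no papers. The play whose only split is in stage 8 is not an equilibrium. It pools twice in stage 4, and the second play in the table overtakes it.

| h-index | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| no split | 1 | 2 | 4 | 5 | 7 | 8 | 11 | 12 |
| one split, in stage 4 | 1 | 2 | 3 | 6 | 8 | 9 | 10 | 11 |
| one split, in stage 6 | 1 | 2 | 4 | 5 | 6 | 9 | 12 | 13 |

*Table 2: The year in which each h-index is reached.*

### 3.2 Static Multi-Player Game

We now allow any finite number of players, with arbitrary initial profiles, and restrict them to static strategies.

A *couple* is a pair of players who both give weight 1 to the same project. Their utilities depend only on their own initial profiles. By induction on the year, these utilities cannot decrease when initial papers are added. Compare the couple with two players who both start with nothing, and with two players who both start with the union of the two profiles. By (3), both members have $h_n/n\to1/2$. Their h-indices coincide once both exceed all their initial citation counts.

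For a general static profile, define the *rate* of $a$ to be
$$v_a=\limsup_{n\to\infty}\frac{h_n(a)}n.$$
It is finite because $a$ writes a bounded number of papers a year. The *contribution* of $a$ to her project $\pi$ is $x_{a,\pi}=w_{a,\pi}v_a$. Let $c_\pi$ be the sum of the contributions to $\pi$, and write $z_+=\max(z,0)$.

**Proposition 7.** *In a static profile, every player $a$ with $v_a>0$ satisfies*
$$\sum_{\pi\ni a}x_{a,\pi}=v_a\le\sum_{\pi\ni a}\Bigl(1-\frac{v_a}{c_\pi}\Bigr)_+.\tag{8}$$

*Proof.* The equality holds because the weights sum to 1.

Fix $\delta>0$. For large $y$, the paper of project $\pi$ in year $y$ has at most $(c_\pi+\delta)y$ citations. So in the first $n$ years, $\pi$ yields at most
$$\Bigl(n-\frac{h_n(a)}{c_\pi+\delta}\Bigr)_++O(1)$$
papers with at least $h_n(a)$ citations, where the error does not depend on $n$. Player $a$ has at least $h_n(a)$ such papers, of which boundedly many are initial. Sum over her projects and divide by $n$. Then let $n\to\infty$ along a sequence with $h_n(a)/n\to v_a$, and let $\delta\to0$. ∎

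If a player has just one project, (8) bounds her contribution by $c_\pi/(1+c_\pi)$. The next lemma shows that support from the rest of the network cannot lift a large contribution above this bound.

**Lemma 8.** *In a static profile, every contribution satisfies*
$$x_{a,\pi}\le\max\Bigl(\frac14,\ \frac{c_\pi}{1+c_\pi}\Bigr).$$

*Proof.* Suppose not, and let $z=x_{a,\pi}$ be a largest contribution that violates the bound. The inequality $z>c_\pi/(1+c_\pi)$ is equivalent to $1-z/c_\pi<z$. Since $v_a\ge z$, it follows that $(1-v_a/c_\pi)_+<x_{a,\pi}$.

By (8), player $a$ therefore has another project $\rho$ with $1-v_a/c>x$, where $c=c_\rho$ and $x=x_{a,\rho}>0$. Put $z'=c-x$. Since $v_a\ge z+x$,
$$z'-z\ge c-v_a>xc>0.$$
So $\rho$ has a second member, whose contribution $z'$ exceeds $z>1/4$. By the choice of $z$, we have $z'\le c/(1+c)$, and hence $x\ge c^2/(1+c)$. Therefore
$$z<z'-xc\le\frac{c-c^3}{1+c}=c(1-c)\le\frac14,$$
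a contradiction. ∎

**Proposition 9.** *In a static profile, every player has $v_a\le1/2$, with equality if and only if she belongs to a couple.*

*Proof.* We have seen that members of couples have rate $1/2$.

Suppose that $v=v_a\ge1/2$. Let $r$ be the number of projects of $a$ with $c_\pi>v$. By (8), $r\ge1$. For each such project $c_\pi/(1+c_\pi)>1/3$. By Lemma 8 the other member contributes at most $c_\pi/(1+c_\pi)$, so $x_{a,\pi}\ge c_\pi^2/(1+c_\pi)$.

Let $c>1/2$ be the mean of these $r$ values $c_\pi$. The functions $z^2/(1+z)$ and $1/z$ are convex for $z>0$, so (8) gives
$$\frac{rc^2}{1+c}\le v\le r\Bigl(1-\frac vc\Bigr).$$
The right inequality says that $v\le rc/(r+c)$. Combining it with the left one gives
$$c^2+(r-1)c\le1.$$
For $r\ge3$ this contradicts $c>1/2$. For $r=2$, the bound $2c/(2+c)\ge1/2$ gives $c\ge2/3$. Then $c^2+c\ge10/9$, again a contradiction.

Hence $r=1$, $c\le1$, and $1/2\le v\le c/(1+c)$. This forces $c=1$ and $v=1/2$. The contribution of $a$ to this project is at least $c^2/(1+c)=v$, so she gives it weight 1. The other member contributes $1/2$, so his rate is at least $1/2$. By what we have just proved, his rate is exactly $1/2$, and he too gives the project weight 1. ∎

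Call a static profile a *pairing* if all players but at most one belong to couples, and the remaining player, if any, has a single project. Two players *block* a pairing if both would overtake their utilities by forming a couple.

**Theorem 10.** *In the static AC game with arbitrary initial profiles, the following hold.*

*(a) The equilibria are exactly the pairings that no two players block.*

*(b) Every equilibrium is $k$-stable for every $k$.*

*(c) An equilibrium exists.*

*(d) If all initial h-profiles are equal, the equilibria are exactly the pairings.*

*Proof.* By Proposition 9, any two players outside couples have rates below $1/2$, so both gain by forming a couple. An equilibrium therefore has at most one such player, and she works alone.

With one project, her h-index is unbounded. With several, let $w<1$ be her largest weight. When her h-index $h$ is large, each new paper has fewer than $w(h+1)+1\le h+1$ citations, so her h-index is bounded. Thus every equilibrium is a pairing, and it is unblocked by definition.

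Now let $B$ be an unstable set of any size for a pairing. The previous paragraph shows that the remaining player cannot gain alone. So $B$ contains a member $a$ of a couple. After the deviation her rate is at least $1/2$, so by Proposition 9 she is in a couple with some player $a'$. Her utilities have changed, so $a'$ is not her old partner. Hence $a'$ has changed strategy and lies in $B$, and $a$ and $a'$ block the pairing. This proves (a) and (b).

For (c), assign to each pair of players the utility sequence that they would eventually share as a couple. Overtaking orders the pairs by a strict partial order. Repeatedly choose a maximal pair among the players not yet chosen, and make it a couple. Give any remaining player one project. Suppose that $a$ and $a'$ block the result, and consider the first chosen pair containing one of them. The pair $\{a,a'\}$ was available at that step and ranks strictly higher, a contradiction.

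For (d), all couples have the same utility sequence. No member of a couple gains by changing partners, so no pairing is blocked. ∎

## 4. Discussion

The two classifications show what the freedom to vary one's effort does to stability. In the static game, anyone outside a couple loses a constant factor, and only matchings survive. Two players who can vary their effort have a continuum of equilibria, because favoring one set of future milestones delays the others. By Theorem 6(c), the choice among these equilibria costs little: each is within $O(\log n)$ of the best h-index attainable in year $n$.

Our two-player analysis needs equal initial h-profiles, since otherwise the joint record can overstate what either player is able to do. We do not classify the equilibria of that case, or those of the dynamic game with three or more players.

Both arguments also rely on the limit of two authors per paper. It is the source of the binary tree in Section 3.1, and it lets Lemma 8 pass from one contribution to a single larger one. It would be interesting to know what replaces focused plays and couples when larger teams are allowed.
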